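# The Best Convergence Rate of Positive Definite Broyden Updates Along Prescribed Steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the extended Broyden class applied to a strictly convex quadratic in $N$ variables, along prescribed steps that are uniformly linearly independent with contraction constant $\alpha<1$. Boggs and Tolle proved linear convergence of the matrices in this setting for the DFP and BFGS updates, whereas the symmetric rank one (SR1) update, when defined, is exact after $N$ steps. We determine how much of this gap can be closed without losing positive definiteness. For every $N\ge6$ and every $\alpha\in(0,1)$ we construct steps and an initial matrix that defeat all choices of the parameters at once. If positive definiteness is kept, the relative error after $1+j(N-1)$ steps is at least $\alpha^j$ times the initial error, as long as this product is at least $2/\sqrt{N-1}$. Hoshino's update attains the bound exactly. Together with a finitely terminating scheme, this shows that the worst case number of steps needed for relative error $\varepsilon$ is of order $N\big(1+\min\{\log(1/\varepsilon),\log N\}/\log(1/\alpha)\big)$.

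Key words: quasi-Newton algorithms, Broyden class, positive definiteness, lower bounds, finite termination

## 1. Introduction

A quasi-Newton algorithm improves a Hessian approximation $H_k$ by means of a step $s_k$ and the corresponding change in the gradient. In the extended Broyden class the new matrix also depends on a scalar $\phi_k$, which may be chosen afresh at each iteration. This paper concerns the fastest convergence of $\{H_k\}$ that can be obtained from this freedom when all the matrices must be positive definite.

We use the framework of Boggs and Tolle [1], in which the steps are given and need not come from an optimization algorithm. Their measure of linear independence is a contraction constant $\alpha<1$ attached to $N$ consecutive steps. For a strictly convex quadratic they show that $N$ DFP updates multiply the error by at most $\alpha$. They extend linear convergence to the BFGS update and, locally, to bounded parameters. They also point out that the SR1 update, whose parameter is unbounded, needs only $N$ steps. Since SR1 can destroy positive definiteness, they propose several strategies that try to stay near it safely [1, Section 8]. It is natural to ask whether some such strategy can come close to the speed of SR1.

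The earlier work known to us does not decide this question. Ge and Powell [2] prove convergence of the DFP and BFGS matrices along unit quasi-Newton steps. Conn, Gould, and Toint [3] treat SR1 along uniformly independent steps, but assume that its denominators are safely nonzero and allow indefinite matrices. Rodomanov and Nesterov [4] and Lin, Ye, and Zhang [5] give explicit rates for greedy or random directions, including $N$-step termination of SR1 in [5]. They assume that $H_0$ dominates the Hessian, in which case SR1 stays positive definite automatically. Davidon [6] combines positive definiteness with a hereditary property by projecting the secant pair, which takes him outside the class considered here. Parameters beyond the BFGS value are studied by Byrd, Liu, and Nocedal [7]. Lower bounds such as the recent one of Liu, Li, and Wen [8] concern the iterates of a specified method. We know of no earlier lower bound on the matrix error that covers every positive definite choice of the parameters.

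Our main result, Theorem 4.4, is such a bound. For $N\ge6$ it gives one initial matrix and one sequence of steps on which no positive definite choice improves on the factor $\alpha$ per $N-1$ steps until the resulting error bound has fallen to $2/\sqrt{N-1}$. The parameters may be unbounded, random, or computed from the true Hessian and all future steps. On the same data, with finitely many exceptional values of the initial error, SR1 ends in $N$ steps. The cost of positive definiteness is therefore a factor of order at least $\log N/\log(1/\alpha)$, which is unbounded already for $N=6$.

Section 2 states the problem and Section 3 records two algebraic facts. The lower bound is proved in Section 4. In Section 5 we show that Hoshino's update [9] attains it exactly, and that a random parameter followed by SR1 steps gives termination in the optimal order of steps. In Section 6 we prove that a safeguarded form of the strategy that Boggs and Tolle expected to be best also terminates. Section 7 discusses the limits of the results.

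## 2. Problem formulation

Let $F$ be a symmetric positive definite $N\times N$ matrix, $N\ge2$, and let $y=Fs$. With the parametrization of [1], the extended Broyden class is

$$\hat H=H-\frac{Hss^tH}{s^tHs}+\frac{yy^t}{y^ts}+(1-\phi)(s^tHs)\,vv^t,\qquad v=\frac{y}{y^ts}-\frac{Hs}{s^tHs}.\tag{2.1}$$

The values $\phi=0$ and $\phi=1$ give DFP and BFGS. Replacing $H,s,y$ by $F^{-1/2}HF^{-1/2}$, $F^{1/2}s$, $F^{-1/2}y$ and rescaling the pair, we may assume that $F=I$ and $|s|=1$. All statements below refer to these coordinates. Formula (2.1) becomes

$$\hat H=PHP+ss^t-\frac{\phi}{a}\,bb^t,\qquad P=I-ss^t,\quad a=s^tHs,\quad b=PHs.\tag{2.2}$$

We also write $E=H-I$ and $h=s^tH^{-1}s$. In the original coordinates $a=s^tHs/y^ts$ and $h=y^tH^{-1}y/y^ts$, so a rule based on $a$ and $h$ requires no knowledge of $F$.

Suppose that $H$ is positive definite. If $b=0$, then $\hat H$ is positive definite and independent of $\phi$. If $b\ne0$, then $ah>1$, and $\hat H$ is positive definite exactly when

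$$\phi<\phi_C=\frac{ah}{ah-1}.$$

It is singular at $\phi_C$ (see [10] or [1, Proposition 2.1]). For $a\neq1$ the value $\phi_S=a/(a-1)$ gives the SR1 update

$$\hat E=E-\frac{Ess^tE}{s^tEs}.\tag{2.3}$$

A step with $Es=0$ is called *idle*. It leaves $H$ unchanged for every $\phi$, and we adopt the same convention for SR1.

**Definition 2.1:** Given unit steps $\{s_k\}$, a sequence $\{H_k\}$ is *admissible* if every $H_k$ is symmetric positive definite and $H_{k+1}$ arises from $H_k$ and $s_k$ by (2.2) for some real $\phi_k$.

Throughout the paper

$$n=N-1,\qquad k_j=1+jn,\qquad P_k=I-s_ks_k^t,\qquad R_{m,k}=P_{m-1}\cdots P_k,\qquad R_{k,k}=I,$$

and $\|\cdot\|$ is the operator norm.

**Definition 2.2:** Let $0<\alpha<1$. The steps are *$\alpha$-independent* if $\|R_{k+N,k}\|^2\le\alpha$ for all $k\ge0$.

The number $\|R_{k+N,k}\|^2$ is the constant $\alpha(k)$ of [1, Definition 4.1]. Thus Definition 2.2 is the uniform linear independence of [1], imposed from the first step. It implies that any $N$ consecutive steps span $\Re^N$. Since $P_k^2=P_k$, successive groups of $N$ projections may share an end factor, and so

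$$\|R_{k+k_j,k}\|^2\le\alpha^j.\tag{2.4}$$

We refer to $k_j$ steps as $j$ *cycles*.

The error of a positive definite matrix will be measured by

$$d(H)=\|W(H)\|,\qquad W(H)=(H-I)(H+I)^{-1}.$$

For $\varepsilon<1$, we have $d(H)\le\varepsilon$ exactly when the eigenvalues of $H$ lie between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. This relative error is the same for $H$ and $H^{-1}$, and

$$d(H)<1,\qquad d(H)\le\|H-I\|\le\frac{2d(H)}{1-d(H)}.$$

In particular, lower bounds for $d(H)$ are lower bounds for $\|H-I\|$.

## 3. Notation and preliminary results

We write $|x|$ for the Euclidean norm and $A\le B$ when $B-A$ is positive semidefinite. The coordinate vectors of $\Re^n$ are $e_1,\dots,e_n$, and their sum is $\mathbf 1$. The *compression* of a symmetric matrix $M$ to a subspace is $Z^tMZ$, where the columns of $Z$ are an orthonormal basis of the subspace.

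For $0\le\lambda\le1$ and positive definite $H$, set

$$C_\lambda(H)=E(I+\lambda E)^{-1},\qquad \phi^\lambda=\frac{\lambda a}{\lambda a+1-\lambda}.\tag{3.1}$$

Then $C_0=H-I$, $C_{1/2}=2W(H)$, and $C_1=I-H^{-1}$. The corresponding parameters are those of DFP, Hoshino, and BFGS. Each $\phi^\lambda$ lies in $[0,1]$ and so preserves positive definiteness.

**Proposition 3.1:** Suppose that $H$ and its update $\hat H$ in (2.2) are positive definite, and let $C=C_\lambda(H)$. Then, for some real $\tau$,

$$C_\lambda(\hat H)=P\,(C+\tau\,Css^tC)\,P.$$

If $\phi=\phi^\lambda$, this holds with $\tau=0$.

For $\lambda=0$ and $\lambda=1$ this is the familiar duality used in [1, Section 2]. The next proposition is a factored form of the classical hereditary property of SR1.

**Proposition 3.2:** Let $H=I+GM^{-1}G^t$, where $G$ is $N\times r$ and $M$ is symmetric and nonsingular. Given steps $u_1,\dots,u_m$, define

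$$\mathcal Z_i=\{z\in\Re^r:\ u_l^tGz=0\text{ for }1\le l\le i\}.$$

Let $Z_i$ be an orthonormal basis matrix of $\mathcal Z_i$, and suppose that $M_i=Z_i^tMZ_i$ is nonsingular whenever $\mathcal Z_i\ne\{0\}$.

(i) The SR1 updates along $u_1,\dots,u_m$ are all defined. The $i$th produces $I+GZ_iM_i^{-1}Z_i^tG^t$, which is read as $I$ if $\mathcal Z_i=\{0\}$.

(ii) This matrix is positive definite if, for some $\rho>0$, we have $\|G\|^2\le\rho$ and $M_i$ has no eigenvalue in $[-\rho,0]$.

We claim no novelty for these two identities. Their proofs are in the Appendix.

## 4. A lower bound for positive definite updates

Fix $N\ge6$ and $\alpha,w\in(0,1)$, and choose $\theta\in(0,\pi/2)$ with $\cos^2\theta=\alpha$. Each step will be obtained by tilting the previous one through the angle $\theta$, toward the $n$ axes of a moving frame in turn.

Let $f_0,\dots,f_n$ be the coordinate vectors of $\Re^N$. For $1\le i\le n$ let $\Gamma_i$ be the rotation with

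$$\Gamma_if_0=\cos\theta\,f_0+\sin\theta\,f_i,\qquad \Gamma_if_i=-\sin\theta\,f_0+\cos\theta\,f_i$$

that fixes the other coordinate vectors. Let $i(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$, and define

$$\Omega_0=I,\qquad\Omega_k=\Omega_{k-1}\Gamma_{i(k)},\qquad s_k=\Omega_kf_0,\qquad Q_k=\Omega_k[f_1,\dots,f_n].\tag{4.1}$$

Put $D_i=I-(1-\cos\theta)e_ie_i^t$. It follows directly that

$$P_k=Q_kQ_k^t,\qquad Q_k^tQ_{k-1}=D_{i(k)},\qquad Q_{k-1}^ts_k=\sin\theta\;e_{i(k)}.\tag{4.2}$$

Since $D_1\cdots D_n=\cos\theta\,I$, we obtain $R_{k+N,k}=\cos\theta\,Q_{k+n}Q_k^t$. The steps are therefore $\alpha$-independent.

The initial matrix is defined by

$$W(H_0)=Q_0V_0Q_0^t,\qquad V_0=w\Big(\frac2n\mathbf 1\mathbf 1^t-I\Big).\tag{4.3}$$

Thus $H_0$ has the eigenvalue $1$ on $f_0$, the eigenvalue $\frac{1+w}{1-w}$ on $f_1+\dots+f_n$, and the eigenvalue $\frac{1-w}{1+w}$ on the remaining directions. It is positive definite and $d(H_0)=w$. For $k\ge1$ let

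$$\rho_k=w\,\alpha^{\lceil (k-1)/n\rceil},$$

so that $\rho_{k_j}=w\alpha^j$. We first separate the effect of the parameters from that of the projections.

**Proposition 4.1:** For every admissible sequence with the data (4.1) and (4.3) there are symmetric $n\times n$ matrices $V_k$ and real numbers $\tau_k$ such that $V_1=V_0$ and, for $k\ge1$,

$$V_{k+1}=V_k+\tau_kV_ke_{i(k)}e_{i(k)}^tV_k,\tag{4.4}$$

$$d(H_k)\ge\frac{\rho_k}{w}\,\|V_k\|.\tag{4.5}$$

**Proof:** Let $\Delta_0=I$ and $\Delta_k=D_{i(k)}\Delta_{k-1}$. We construct $V_k$ so that

$$W(H_k)=Q_{k-1}\Delta_{k-1}V_k\Delta_{k-1}Q_{k-1}^t.\tag{4.6}$$

The step $s_0$ is idle, so (4.6) holds for $k=1$. If it holds for $k$, then by (4.2) the vector $W(H_k)s_k$ is a multiple of $Q_{k-1}\Delta_{k-1}V_ke_{i(k)}$. Also $P_kQ_{k-1}\Delta_{k-1}=Q_k\Delta_k$. Proposition 3.1 with $\lambda=1/2$ now gives (4.6) for $k+1$, with $V_{k+1}$ of the form (4.4).

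The columns of $Q_{k-1}$ are orthonormal, and the smallest diagonal entry of $\Delta_{k-1}$ is $(\cos\theta)^{\lceil(k-1)/n\rceil}$. Hence (4.6) implies (4.5). •

It remains to show that the moves (4.4) cannot make $\|V_k\|$ smaller without first making it much larger. As long as the matrices are invertible, a move changes one diagonal entry of $V_k^{-1}$ and nothing else. This suggests the following family, which also accommodates singular matrices. Put $L=nw/2$ and

$$V(x)=\frac{xx^t}{\mathbf 1^tx-L}-\operatorname{diag}(x),\qquad \mathcal F=\{V(x):\ x\in\Re^n,\ \mathbf 1^tx>L\}.$$

The entries of $x$ may have either sign or be zero. Note that $V_0=V(w\mathbf 1)\in\mathcal F$.

**Proposition 4.2:** Let $V\in\mathcal F$ and $V'=V+\tau Ve_ie_i^tV$. If $\|V\|$ and $\|V'\|$ are both less than $L/\sqrt n$, then $V'\in\mathcal F$.

**Proof:** Write $V=V(x)$ and $\sigma=\mathbf 1^tx-L>0$. Define

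$$q=x-\sigma e_i,\qquad A=qe_i^t+e_iq^t-\operatorname{diag}(q).$$

Then $\mathbf 1^tq=L$, and expanding the product shows that

$$V(q+\mu e_i)=A+\frac1\mu\,qq^t\qquad\text{for every }\mu>0.\tag{4.7}$$

Since $Ae_i=q$, the Cauchy–Schwarz inequality gives

$$\|A\|\ge|q|\ge L/\sqrt n.\tag{4.8}$$

By (4.7), $V=A+\sigma^{-1}qq^t$, and so $Ve_i$ is a multiple of $q$. Therefore $V'=A+\gamma qq^t$ for some real $\gamma$. If $\gamma\le0$, then $A$ is a convex combination of $V$ and $V'$, which contradicts (4.8). Hence $\gamma>0$, and (4.7) gives $V'=V(q+\gamma^{-1}e_i)\in\mathcal F$. •

**Proposition 4.3:** Every $V\in\mathcal F$ satisfies $\|V\|\ge w$.

**Proof:** With $x$ and $\sigma$ as above, let $z=x/\sigma$ and $T=\mathbf 1^tz=1+L/\sigma>1$. Then

$$V=\frac{L}{T-1}\,Y,\qquad Y=zz^t-\operatorname{diag}(z),$$

and we must prove that $\|Y\|\ge2(T-1)/n$. Since $Y\mathbf 1=(T-1)z$, this is clear if $|z|\ge2/\sqrt n$.

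Suppose that $|z|<2/\sqrt n$, so that $T<2$. The compression of $Y$ to $\mathbf 1^\perp$ has order $n-1$ and trace $|z|^2-T-T(T-1)/n$. Consequently

$$\begin{aligned}n(n-1)\|Y\|&\ge nT+T(T-1)-n|z|^2\\&>T^2+(n-1)T-4\\&=2(n-1)(T-1)+(2-T)(n-3-T).\end{aligned}$$

The last product is positive because $T<2$ and $n\ge5$. •

Combining the three propositions gives the main result.

**Theorem 4.4:** Let $N\ge6$ and $\alpha,w\in(0,1)$. For the $\alpha$-independent steps (4.1) and the initial matrix (4.3), every admissible sequence has the following properties.

(i) If $d(H_m)<\rho_m$ for some $m\ge1$, then $d(H_k)\ge\frac{\sqrt n}{2}\rho_k$ for some $k$ with $1\le k<m$.

(ii) $d(H_m)\ge\rho_m$ for every $m\ge1$ with $\rho_m\ge2/\sqrt n$. In particular,

$$d(H_{k_j})\ge\alpha^j\,d(H_0)\qquad\text{whenever}\qquad\alpha^j\,d(H_0)\ge\frac{2}{\sqrt{N-1}}.$$

**Proof:** Suppose that $d(H_m)<\rho_m$ and that the conclusion of (i) fails. Since $\sqrt n/2>1$, we then have $d(H_k)<\frac{\sqrt n}2\rho_k$ for all $1\le k\le m$. By (4.5), $\|V_k\|<w\sqrt n/2=L/\sqrt n$ for these $k$. Proposition 4.2 and induction give $V_m\in\mathcal F$. Proposition 4.3 and (4.5) then give $d(H_m)\ge\rho_m$, a contradiction.

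For (ii), suppose that $d(H_m)<\rho_m$ and take $k$ from (i). Positive definiteness gives $d(H_k)<1$. Hence $\rho_m\le\rho_k<2/\sqrt n$. •

Part (i) applies at every level of accuracy, however close $H_0$ is to the Hessian. A sequence can get ahead of the linear rate only after it has been behind it by a factor of at least $\sqrt n/2$.

The example does not depend on ill conditioning. For $w=1/3$, the eigenvalues of $H_0$ are $1/2$, $1$, and $2$. Nor does it depend on a breakdown of SR1.

**Proposition 4.5:** If $nw$ is not an integer, then the SR1 updates with the data (4.1) and (4.3) are all defined, and $H_N=I$.

**Proof:** We have $H_1=H_0=I+Q_0M^{-1}Q_0^t$, where $M=\frac12(V_0^{-1}-I)$ and $V_0^{-1}=V_0/w^2$. For $1\le i\le n$ the steps satisfy $s_i=\cos\theta\,s_{i-1}+\sin\theta\,f_i$. Thus the subspaces of Proposition 3.2 are $\mathcal Z_i=\operatorname{span}\{e_{i+1},\dots,e_n\}$, and $\mathcal Z_n=\{0\}$. Each eigenvalue of $2wM_i$ equals $-1-w$ or $2(n-i)/n-1-w$, and neither number is zero. Proposition 3.2(i) applies. •

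## 5. Updates that attain the bound

Theorem 4.4(ii) cannot be improved even by a constant factor.

**Theorem 5.1:** Let the steps be $\alpha$-independent and let $H_0$ be positive definite. Hoshino's choice $\phi_k=a_k/(a_k+1)$ gives an admissible sequence with

$$d(H_{k_j})\le\alpha^j\,d(H_0)<\alpha^j\qquad(j\ge0).$$

**Proof:** By Proposition 3.1 with $\lambda=1/2$, we have $W(H_k)=R_{k,0}W(H_0)R_{k,0}^t$. Now use (2.4). •

Theorem 4.4(ii) covers a number of cycles of order $\log N/\log(1/\alpha)$. We next show that this range is also of the correct order. After that many cycles SR1 can finish the work, provided that certain compressions have no eigenvalues near zero. We arrange this by choosing $\lambda$ in (3.1) at random. Averaging over a parameter that moves eigenvalues monotonically is the idea behind Wegner's estimate [11]. Random perturbations have likewise been used to control Gaussian elimination without pivoting [12].

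**Theorem 5.2:** Fix $\alpha$-independent steps, a positive definite $H_0$, and $j\ge1$. Use $\phi^\lambda$ for the first $k_j$ steps and SR1 for the next $n$ steps. For all $\lambda\in[0,1]$ outside a set of measure at most $N(N-1)\alpha^j$, every update is defined, every matrix is positive definite, and $H_{k_{j+1}}=I$.

**Proof:** Put $\rho=\alpha^j$ and $k=k_j$. We may assume that $\rho\le1/2$ and $H_0\ne I$, since otherwise there is nothing to prove. Write $E_0=B\Lambda B^t$, where $B$ has $r$ orthonormal columns and $\Lambda$ is diagonal and nonsingular. Let $G=R_{k,0}B$. This matrix does not depend on $\lambda$, and $\|G\|^2\le\rho$.

The matrix $K=\Lambda^{-1}+\lambda I$ is nonsingular because $I+\lambda\Lambda$ is positive definite. Proposition 3.1 gives

$$C=C_\lambda(H_k)=GK^{-1}G^t.$$

Define

$$M(\lambda)=K-\lambda G^tG=\Lambda^{-1}+\lambda(I-G^tG).$$

Since $I-\lambda C=(I+\lambda E_k)^{-1}$, we have $\det M(\lambda)=\det K\cdot\det(I-\lambda C)\ne0$. Moreover $(I-\lambda C)G=GK^{-1}M(\lambda)$, and therefore

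$$E_k=(I-\lambda C)^{-1}C=G\,M(\lambda)^{-1}G^t.$$

Consider the subspaces $\mathcal Z_1\supseteq\dots\supseteq\mathcal Z_n$ of Proposition 3.2 for the steps $s_k,\dots,s_{k+n-1}$. They do not depend on $\lambda$. As long as $\mathcal Z_i=\Re^r$, the steps are idle and the matrix remains $H_k$. The distinct proper subspaces in the chain have distinct dimensions, each at most $N-1$. The compressions of $M(\lambda)$ to them thus have at most $N(N-1)/2$ eigenvalues in all.

For $\lambda'>\lambda$ we have

$$M(\lambda')-M(\lambda)\ge(1-\rho)(\lambda'-\lambda)I.$$

By the minimax principle, each ordered eigenvalue of each compression increases by at least $(1-\rho)(\lambda'-\lambda)$. It therefore lies in $[-\rho,0]$ only on a $\lambda$-interval of length at most $\rho/(1-\rho)\le2\rho$. The union of these intervals has measure at most $N(N-1)\rho$. Outside it, Proposition 3.2 shows that the SR1 updates are defined and positive definite.

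Finally, let $z\in\mathcal Z_n$. The vector $Gz$ is orthogonal to $s_k,\dots,s_{k+n-1}$. It is also orthogonal to $s_{k-1}$, because the leftmost factor of $G$ is $P_{k-1}$. These $N$ steps span $\Re^N$, so $Gz=0$. Hence $H_{k+n}=I$. •

If $\lambda$ is drawn uniformly and independently of the steps, the scheme fails with probability at most $N(N-1)\alpha^j$, whatever the initial matrix.

We can now describe the worst case cost of a given accuracy.

**Definition 5.1:** For $0\le\varepsilon<1$, let $J(N,\alpha,\varepsilon)$ be the least $j\ge0$ with the following property. For every positive definite $H_0$ and every $\alpha$-independent sequence of steps, some admissible sequence satisfies $d(H_{k_j})\le\varepsilon$.

**Theorem 5.3:** Let $N\ge6$ and $0<\alpha<1$. If $2/\sqrt n\le\varepsilon<1$, then

$$J(N,\alpha,\varepsilon)=\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\alpha)}\right\rceil.\tag{5.1}$$

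If $0\le\varepsilon<2/\sqrt n$, then

$$\left\lceil\frac{\log(\sqrt n/2)}{\log(1/\alpha)}\right\rceil\le J(N,\alpha,\varepsilon)\le\left\lceil\frac{2\log N}{\log(1/\alpha)}\right\rceil+1.\tag{5.2}$$

Thus, with $\log(1/0)=\infty$, the number $J(N,\alpha,\varepsilon)$ lies between two positive absolute constants times

$$1+\frac{\min\{\log(1/\varepsilon),\ \log N\}}{\log(1/\alpha)}.$$

**Proof:** Theorem 5.1 gives the upper bound in (5.1). If $\alpha^j>\varepsilon\ge2/\sqrt n$, choose $w<1$ with $w\alpha^j>\varepsilon$. Theorem 4.4 then shows that $j$ cycles do not suffice. This proves (5.1).

The lower bound in (5.2) follows because $J$ is nonincreasing in $\varepsilon$. If $\alpha^j\le N^{-2}$, the exceptional set in Theorem 5.2 has measure less than one. Hence $j+1$ cycles suffice even for $\varepsilon=0$.

The last assertion follows because $\log(\sqrt{N-1}/2)/\log N$ is bounded below by a positive constant for $N\ge6$. •

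## 6. Convergence results for a safeguarded SR1 update

The four numbered strategies of [1, Section 8] need not terminate. Take $H_0=2I$ and the steps (4.1). Strategy I is DFP and gives $H_k-I=R_{k,0}R_{k,0}^t\ne0$. The other three use BFGS whenever $a\ge1$. By induction they keep $H_k\ge I$ and give $I-H_k^{-1}=\frac12R_{k,0}R_{k,0}^t\ne0$.

Boggs and Tolle also conjecture that the best policy is to use SR1 when it is positive definite, and otherwise to move toward $\phi_C$. Since $\phi_C$ itself is not allowed, we fix $\beta\in(0,1)$ and consider the following version.

**Strategy S:** At a step that is not idle, use SR1 if it is defined and positive definite. Otherwise use $\phi=1+\beta(\phi_C-1)$.

In the second case $b\ne0$, since for $b=0$ and $a\ne1$ the SR1 update is positive definite. Also $a\ge1$, since $a<1$ gives $\phi_S<0$. The strategy is therefore well defined and generates an admissible sequence. It is deterministic and uses only the current $a$ and $h$. For this reason the next theorem also covers steps that are chosen in response to the matrices.

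**Theorem 6.1:** Let the steps be $\alpha$-independent, let $H_0$ be positive definite, and let $j$ be an integer with $\alpha^j\le\beta/(2N)$. Then Strategy S gives $H_k=I$ for all $k\ge3Nk_j$.

**Proof:** By (2.2), $\hat E=P\big(E-\frac\phi aEss^tE\big)P$, so no step increases the rank of $E$. By (2.3), an SR1 step that is not idle preserves the kernel of $E$ and adds $s$ to it, and so lowers the rank. Once $H=I$, all later steps are idle. It is thus enough to prove that every block of $3k_j$ consecutive steps either contains an SR1 step that is not idle or ends with $H=I$.

Suppose that a block starting at index $p$ does neither. At each of its steps $a_k\ge1$, and we may take $\phi_k\ge1$. Let $H_k^B$ denote the BFGS update of $H_k$. Then $H_{k+1}\le H_k^B$. Using (2.2) and Proposition 3.1 with $\lambda=1$, we get

$$E_{k+1}\le P_kE_kP_k,\qquad H_{k+1}^{-1}-I\ge(H_k^B)^{-1}-I=P_k(H_k^{-1}-I)P_k.\tag{6.1}$$

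Put $\eta=\alpha^j<1/2$. Since $H_p^{-1}-I\ge-I$, the second relation and (2.4) give

$$H_{k+1}\le H_k^B\le(1-\eta)^{-1}I\tag{6.2}$$

for all steps $k\ge p+k_j$ of the block.

The middle third of the block contains a step $l$ that is not idle. Otherwise one matrix would fix $N$ consecutive steps and would equal $I$. The matrix $H_{l+1}$ is $(1-\beta)H_l^B$ plus $\beta$ times the singular update with parameter $\phi_C$. Evaluating its quadratic form at a null vector of that singular matrix, and using (6.2), we find that $E=E_{l+1}$ satisfies

$$\lambda_{\min}(E)\le-\frac{\beta-\eta}{1-\eta},\qquad\lambda_{\max}(E)\le\frac{\eta}{1-\eta}.\tag{6.3}$$

The steps $l+1,\dots,l+k_j$ still belong to the block. Write $T_k=R_{k,l+1}$ and $T=T_{l+1+k_j}$. For these steps (6.1) gives $E_k\le T_kET_k^t$. Also

$$T_k^ts_ks_k^tT_k=T_k^tT_k-T_{k+1}^tT_{k+1}.$$

Since $s_k^tE_ks_k=a_k-1\ge0$, summation yields

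$$0\le\sum_{k=l+1}^{l+k_j}s_k^tE_ks_k\le\operatorname{trace}\big(E(I-T^tT)\big).$$

By (2.4), $(1-\eta)I\le I-T^tT\le I$. Computing the trace in an eigenbasis of $E$ and applying (6.3), we bound it above by

$$\frac{(N-1)\eta}{1-\eta}-(\beta-\eta)\le(2N-1)\eta-\beta<0.$$

This contradiction completes the proof. •

For fixed $N\ge6$ and $\beta$, Strategy S therefore terminates within $O(1/(1-\alpha))$ steps as $\alpha\to1$. By Theorem 5.3 no positive definite strategy has a better worst case order in $\alpha$. In this sense the conjecture of Boggs and Tolle is correct.

## 7. Final comments

For $N\ge6$, and for accuracies down to $2/\sqrt{N-1}$, the contraction constant of [1] is exactly the best worst case rate available to positive definite members of the Broyden class. At higher accuracy a dynamic parameter can replace linear convergence by termination. The worst case number of steps is then of order $N+N\log N/\log(1/\alpha)$, compared with $N$ for SR1 when it is defined.

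The lower bound has definite limits. It requires $H_0-F$ to be indefinite. If that difference is semidefinite, (2.3) preserves both its semidefiniteness and the positive definiteness of $H$, and SR1 terminates in $N$ steps. The bound also assumes that an update of the form (2.1) is made at every step, so it does not cover skipping, rescaling, or projected secant pairs. Finally, the steps are prescribed. We do not claim that a particular minimization algorithm generates (4.1), or that the bound survives perturbation of those steps.

Two questions remain open. The coefficients of $\log N$ in (5.2) are $1/2$ and $2$, and we do not know the correct value. Also, the bound of Theorem 6.1 exceeds the optimal order by a factor of order $N$. We do not know whether a deterministic rule using only $a$ and $h$ can remove this factor.

## Appendix

**Proof of Proposition 3.1:** For $\lambda=0$ the assertion is (2.2) with $\tau=-\phi/a$, because $b=PEs$.

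Let $\lambda>0$ and $K=I+\lambda E$, so that $C=(I-K^{-1})/\lambda$. Use an orthonormal basis whose first vector is $s$, and regard $b$ as a vector in $s^\perp$. With $\kappa=\lambda a+1-\lambda$,

$$K=\begin{bmatrix}\kappa&\lambda b^t\\ \lambda b&K_{22}\end{bmatrix},\qquad I+\lambda\hat E=\begin{bmatrix}1&0\\0&S+\gamma bb^t\end{bmatrix},$$

where

$$S=K_{22}-\frac{\lambda^2}{\kappa}bb^t,\qquad\gamma=\frac{\lambda^2}{\kappa}-\frac{\lambda\phi}{a}.$$

Both $S$ and $S+\gamma bb^t$ are positive definite. The lower blocks of $K^{-1}$ are $-\lambda S^{-1}b/\kappa$ and $S^{-1}$. On $s^\perp$ we therefore have

$$PCs=\frac{S^{-1}b}{\kappa},\qquad PCP=\frac{I-S^{-1}}{\lambda},\qquad C_\lambda(\hat H)=\frac{I-(S+\gamma bb^t)^{-1}}{\lambda},$$

and both matrices annihilate $s$. By the Sherman–Morrison formula their difference is a multiple of $S^{-1}bb^tS^{-1}$, and hence of $(PCs)(PCs)^t$. If $\phi=\phi^\lambda$, then $\gamma=0$ and the difference vanishes. •

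**Proof of Proposition 3.2:** Put $X_0=M^{-1}$ and $X_i=Z_iM_i^{-1}Z_i^t$, with $X_i=0$ if $\mathcal Z_i=\{0\}$. These matrices do not depend on the bases chosen. Suppose that the error after $i$ steps is $GX_iG^t$, and let $g=G^tu_{i+1}$.

If $g\perp\mathcal Z_i$, then $\mathcal Z_{i+1}=\mathcal Z_i$ and $X_ig=0$. The step is idle and the formula persists.

Otherwise $\mathcal Z_{i+1}$ is a hyperplane in $\mathcal Z_i$. Choose $Z_i=[Z_{i+1},z]$, so that $Z_i^tg$ is a nonzero multiple of the last coordinate vector $e$. Cramer's rule and block inversion give

$$e^tM_i^{-1}e=\frac{\det M_{i+1}}{\det M_i}\ne0,\qquad M_i^{-1}-\frac{M_i^{-1}ee^tM_i^{-1}}{e^tM_i^{-1}e}=\begin{bmatrix}M_{i+1}^{-1}&0\\0&0\end{bmatrix},$$

where an empty determinant equals one. Thus the SR1 denominator $g^tX_ig$ is nonzero, and (2.3) produces $GX_{i+1}G^t$. This proves (i).

Under the hypothesis of (ii), every eigenvalue of $M_i^{-1}$ exceeds $-1/\rho$. Hence $X_i\ge-\nu I$ for some $0\le\nu<1/\rho$, and $I+GX_iG^t\ge(1-\nu\rho)I$ is positive definite. •
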